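\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lp}{\lesssim_p}

\title{One Linearisation Gives the Output Rate\\ of Trained Deep ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a ResNet with $L$ layers, $M$ neurons per layer and embedding dimension $D$, after a fixed number of clipped gradient steps in the Maximal Local Update (MLU) parameterisation. Gibson and Reisinger proved that, if $D=\mathcal O(M\wedge LM^{2/3})$, its outputs lie within order $\frac1L+\frac1{\sqrt{LM}}+\frac D{LM}$ of those of the limiting mean ODE, with a further term when the initialisation is not Gaussian. We give a short, self-contained proof of their theorem. The error of the network is the sum of an explicit random walk and a path of small total variation in depth, and this is enough to linearise the whole of training at once. The proof needs neither leave-one-layer-out networks nor Stein kernels. It also gives slightly more: the Gaussian rate holds for every sub-Gaussian initialisation.
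\end{abstract}

\noindent\textbf{Keywords:} Deep Residual Networks, Mean ODE, Convergence Rates, Linearisation, Bounded Variation

\section{Introduction}
The limit of a neural network at infinite depth and width is a useful model only if finite networks are close to it. For ResNets in the MLU parameterisation, the limit is a mean ODE, and the hidden states approach it at the rate $\frac1L+\sqrt{D/(LM)}$ \cite{Chizat}. Chaintron, Chizat and Maass \cite{CCM1} conjectured that the outputs are closer than this. At fixed embedding dimension, the conjectured upper bound is a theorem of Gibson and Reisinger \cite{GR}. Our purpose is to prove that theorem more simply.

Write $y_k$ and $Y_k$ for the outputs of the network and of its limit after $k$ training steps, and $d_\ell$ for the pseudometric of \cite{GR}, which is generated by the Hessian of the loss.

\begin{theorem}[Main Result, Informal]
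Let the residual parameters have any sub-Gaussian initialisation, and let $D\lesssim M\wedge LM^{2/3}$ and $\log(1/\delta)\lesssim D\wedge M^{1/3}$. Outside an event of probability $\delta$,
\[
\max_{k\le K}d_\ell(y_k,Y_k)\le C\Big(\frac1L+\sqrt{\frac{\log(\mathrm e/\delta)}{LM}}\Big),
\]
where $C$ does not depend on $L$, $M$, $D$ or $\delta$.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. The rate has a simple explanation. To first order, each projection of the error is an average of $LM$ independent centred variables. The second-order terms should be as small as the square of the hidden-state error, which is $\mathcal O(1/L)$. The obstacle is that the error at a layer depends on the neurons of that layer, and could be aligned with a few of them. We show that the dependent part of the error varies so little with depth that any such alignment is negligible on average.

\subsection{Literature Review}
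Chizat \cite{Chizat} obtained the hidden-state rate, by separating a discretisation error, a Monte Carlo error and their propagation. We start from the same decomposition. The limit $D\to\infty$ is studied in \cite{CCM1,CCM2}. The second of these papers allows $D\lesssim LM$, up to logarithms, and unclipped gradients, but its bound on the outputs has the order of the hidden-state error.

The closest work is \cite{GR}, which contains the only earlier proof of the faster rate that we know. That proof compares the network with the $L$ networks obtained by deleting one layer, and controls these by an induction over blocks of layers. It then uses Stein's identity and derivatives of a response matrix to find a family of projections on which the estimates close. We use none of these steps. We do take from \cite{GR} the model, the output geometry, the choice of norms for the embeddings, and the view of a trained neuron as a function of its history, which is related to the skeleton maps of \cite{CCM1}. The insight that the output error is a weighted mean of fixed projections, plus a quadratic term, is also from \cite{GR}.

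Our tools are classical. First-order expansions around a mean-field limit give concentration inequalities for particle systems in \cite{DMR}. Linearised training dynamics describe the asymptotic fluctuations of mean-field networks in \cite{DL} and of compositional networks in \cite{CLT}. Subtracting an explicit noise term to leave a more regular remainder is a familiar device for stochastic equations \cite{DPD,Gubinelli}, and summation by parts is standard in stochastic approximation \cite{BMP}.

\subsection{The Shape of the Network}
The bound in \cite{GR} also displays a term $D/(LM)$. Both there and here $D\lesssim M$, so this term is $\mathcal O(1/L)$ and omitting it changes nothing. The other constraint, $D\lesssim LM^{2/3}$, enters our argument once, in the choice of two H\"older exponents (Lemma~\ref{lem:avg}).

\subsection{Our Contributions}
\begin{itemize}
\item \emph{A short proof.} We prove the output and hidden-state theorems of \cite{GR}, with the same range of failure probabilities and the same uniformity in the loss and the output dimension. Apart from textbook facts, we only quote Talagrand's comparison inequality, which \cite{GR} also uses.
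\item \emph{Fewer assumptions.} No Stein kernel is required, and the $\sqrt{\log D}$ correction for non-Gaussian laws disappears. In particular, Rademacher weights are covered. We need no lower bound on $L$, and $D/(LM^{2/3})$ need only be bounded rather than small.
\end{itemize}

\section{The ResNet and its Limit}\label{sec:setup}
We write $|\cdot|$ and $v\cdot w$ for the Euclidean norm and inner product, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $N:=LM$. Our hidden states, adjoint variables, neuron parameters and embedding matrices are those of \cite{GR} divided by $\sqrt D$. This turns their RMS norms into Euclidean norms and leaves the outputs unchanged.

\subsection{Parameter Initialisation}
\begin{assumption}\label{ass:init}
The neurons $\theta^{lm}=(\psi^{lm}_0,\phi^{lm}_0)\in\R^{2D}$, $1\le l\le L$, $1\le m\le M$, are independent copies of a vector $\theta$ with $\|\theta\cdot v\|_{\psi_2}\le\sigma|v|$ for all $v$. They are independent of the pair of embeddings $W_{\inn,0}\in\R^{D\times d_\inn}$ and $W:=W_{\out,0}\in\R^{D\times d_\out}$. For the training input $x$, the coordinates of $\sqrt D\,W_{\inn,0}x$ are independent, with $\psi_2$-norms at most $\sigma_\inn$. The entries of $\sqrt D\,W$ are independent and centred, with $\psi_2$-norms at most $\sigma_\out$.
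\end{assumption}

\subsection{Model Set-Up}
As in \cite{GR}, there is one training sample. Its target is absorbed into the loss $\ell:\R^{d_\out}\to\R$. We fix a horizon $K$ and learning rates $\eta,\eta_\inn,\eta_\out>0$.

\begin{assumption}\label{ass:rho}
The activation $\rho$ is $C^3$, and $|\rho(0)|$, $|\rho'|$, $|\rho''|$, $|\rho'''|$ are at most $\Lambda_\rho$. The clipping function $\cl$ is $C^2$, and $|\cl|$, $|\cl'|$, $|\cl''|$ are at most $\Lambda_\cl$.
\end{assumption}

\paragraph{Histories and residuals.}
A \emph{history} is an element $z=(h_k,a_k)_{k=0}^K$ of $\cZ:=(\R^D)^{2K+2}$. Along $z$, a neuron $\theta=(\psi_0,\phi_0)$ has features $P_k:=\psi_k\cdot h_k$ and $Q_k:=\phi_k\cdot a_k$, and is updated by
\begin{equation}\label{eq:neuron}
\phi_{k+1}=\phi_k-\eta\,a_k\,\rho(P_k),\qquad
\psi_{k+1}=\psi_k-\eta\,h_k\,\rho'(P_k)\,\cl(Q_k).
\end{equation}
Its forward and backward residuals form an element of $\cZ$, which we average over a layer or over the law of $\theta$:
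\[
F(\theta,z):=\big(\phi_k\,\rho(P_k),\ \psi_k\,\rho'(P_k)\,Q_k\big)_{k=0}^K,\quad
f_l(z):=\frac1M\sum_{m=1}^MF(\theta^{lm},z),\quad
\bar f(z):=\E F(\theta,z).
\]

\paragraph{The network.}
Layer $l$ is trained along $z_l:=(h_{l-1,k},a_{l,k})_{k=0}^K$. The hidden states $h_{l,k}$, adjoint variables $a_{l,k}$ and outputs $y_k$ are defined by
\begin{gather*}
\big(h_{l,k}-h_{l-1,k},\ a_{l-1,k}-a_{l,k}\big)_{k=0}^K=\tfrac1Lf_l(z_l),\qquad 1\le l\le L,\\
h_{0,k}=W_{\inn,k}x,\qquad y_k=W_{\out,k}^\top h_{L,k},\qquad a_{L,k}=W_{\out,k}\nabla\ell(y_k),\\
W_{\inn,k+1}=W_{\inn,k}-\eta_\inn\,a_{0,k}x^\top,\qquad
W_{\out,k+1}=W_{\out,k}-\eta_\out\,h_{L,k}\nabla\ell(y_k)^\top.
\end{gather*}

\paragraph{Training as one equation.}
The embeddings see the network only through its \emph{exit values} $z_\partial:=(h_{L,k},a_{0,k})_{k=0}^K$. For any $z=(h_k,a_k)_k\in\cZ$, define recursively
\begin{gather*}
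\mathsf W_k(z):=W-\eta_\out\sum_{i<k}h_i\nabla\ell(\mathsf y_i(z))^\top,\qquad
\mathsf y_k(z):=\mathsf W_k(z)^\top h_k,\\
T(z):=\Big(W_{\inn,0}x-\eta_\inn|x|^2\sum_{i<k}a_i,\ \ \mathsf W_k(z)\nabla\ell(\mathsf y_k(z))\Big)_{k=0}^K.
\end{gather*}
Then $y_k=\mathsf y_k(z_\partial)$ and $(h_{0,k},a_{L,k})_k=T(z_\partial)$. A \emph{path} is a sequence $s=(s_l)_{l=1}^L$ in $\cZ$, and a single history is identified with a constant path. With $s^H_l$ and $s^A_l$ the hidden and adjoint parts of $s_l$, let
\[
(\cI s)_l:=\frac1L\Big(\sum_{i<l}s^H_i,\ \sum_{i>l}s^A_i\Big),\qquad
(\cI s)_\partial:=\frac1L\sum_{i=1}^Ls_i .
\]
Note that $(\cI s)_l$ does not involve $s_l$. Writing $f(z):=(f_l(z_l))_l$, the trained network satisfies
\begin{equation}\label{eq:net}
z=T(z_\partial)+\cI f(z).
\end{equation}
Such identities are read at every index $l\in\{1,\dots,L,\partial\}$, and maxima of their solutions over $l$ include $\partial$.

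\paragraph{Passes.}
We number the components of a history as $z^1,\dots,z^{2K+2}$, in the order $h_0,a_0,h_1,a_1,\dots$ in which training computes them, and call them \emph{passes}. The history $z^{<j}$ is obtained by setting the passes from $j$ onwards to zero. The system is triangular: $F^j$ depends only on the passes up to $j$, and $T^j$ only on the passes before $j$.

\subsection{Output Geometry}
\begin{assumption}\label{ass:loss}
The loss is convex and $C^2$, with Hessian $\mathscr H$. There is a seminorm $\|\cdot\|_\ell$ on $\R^{d_\out}$ such that $\mathscr H(\tilde y)\preceq\exp(\|\tilde y-y\|_\ell)\,\mathscr H(y)$ for all $y,\tilde y$, and $\varkappa_\ell:=\sup_y\|\nabla\ell(y)\|_\ell<\infty$.
\end{assumption}

The seminorm that \cite{GR} defines through the Thompson metric has these properties under the assumptions made there, which cover the mean squared error and the cross-entropy. Outputs are compared in the pseudometric
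\[
d_\ell(y,\tilde y)^2:=\inf_\gamma\int_0^1\dot\gamma(t)^\top\mathscr H(\gamma(t))\,\dot\gamma(t)\,dt,
\]
where $\gamma$ runs over the absolutely continuous curves from $y$ to $\tilde y$ with square-integrable derivative. Put $S:=\mathscr H(0)^{1/2}$ and $\Lambda_\ell:=\sup_{|v|\le1}\|v\|_\ell$. Let $\mathsf g$ denote a standard Gaussian vector of the appropriate dimension. The loss and $d_\out$ will enter our constants only through upper bounds on
\[
\mathfrak s:=\sigma_\out\Big(\|S\|_F+\Lambda_\ell+\frac{\E\|\mathsf g\|_\ell}{\sqrt D}+|\nabla\ell(0)|\Big),\qquad
\varsigma:=\eta_\out\big(\|S\|_\op^2+\varkappa_\ell+|\nabla\ell(0)|^2\big).
\]

\subsection{Limiting Model}
The limit has the same initial embeddings as the network. Its history $Z(t)=(H_{t,k},A_{t,k})_k$, $t\in[0,1]$, and its exit values $Z_\partial:=(H_{1,k},A_{0,k})_k$ solve
\begin{equation}\label{eq:ode}
Z(t)=T(Z_\partial)+\Big(\int_0^t\bar f^H(Z(s))\,ds,\ \int_t^1\bar f^A(Z(s))\,ds\Big).
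\end{equation}
Its outputs are $Y_k:=\mathsf y_k(Z_\partial)$. The counterpart of $z_l$ is $Z_l:=(H_{(l-1)/L,k},A_{l/L,k})_k$.

\subsection{Statement of the Main Theorems}
Let $c_0,c_1>0$ be arbitrary, and let $L,M,D\ge1$ and $\delta\in(0,1]$ satisfy
\begin{equation}\label{eq:shape}
D\le c_0\,(M\wedge LM^{2/3}),\qquad \log(1/\delta)\le c_1\,(D\wedge M^{1/3}).
\end{equation}
From now on, $C$ denotes a constant, not always the same, that depends only on $K$, $\eta$, $\eta_\inn|x|^2$, $\sigma$, $\sigma_\inn$, $\Lambda_\rho$, $\Lambda_\cl$, $c_0$, $c_1$ and upper bounds on $\mathfrak s$ and $\varsigma$. In statements about histories of norm at most $B$, it may also depend on $B$.

\begin{theorem}\label{thm:hidden}
Under Assumptions~\ref{ass:init}--\ref{ass:loss} and \eqref{eq:shape}, with probability at least $1-\delta$,
\[
\max_{k\le K}\max_{0\le l\le L}|h_{l,k}-H_{l/L,k}|\vee|a_{l,k}-A_{l/L,k}|\le C\varepsilon,\qquad
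\varepsilon:=\frac1L+\sqrt{\frac D{LM}}.
\]
\end{theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{ass:init}--\ref{ass:loss} and \eqref{eq:shape}, with probability at least $1-\delta$,
\[
\max_{k\le K}d_\ell(y_k,Y_k)\le C\Big(\frac1L+\sqrt{\frac{\log(\mathrm e/\delta)}{LM}}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with \cite{GR}]
These statements contain the two theorems of \cite[Section~2.5]{GR}. The neurons there have i.i.d.\ centred sub-Gaussian coordinates, which gives Assumption~\ref{ass:init} with $\sigma$ multiplied by an absolute constant. Their shape constraints $D\le c_0M$ and $D\le\zeta_*LM^{2/3}$ give ours with $c_0\vee\zeta_*$ in place of $c_0$, and their condition on $\delta$ is the same. Their $\mathfrak s$ and $\varsigma$ are at least ours, as they involve suprema over targets. Finally, their right-hand sides are at least ours, up to the value of $C$.
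\end{remark}

\subsection{Sketch Proof}
\paragraph{Removing the noise.}
We write the error as $z-Z=u+b$, where $u:=\cI(f(Z)-\bar f(Z))$ is the sampling noise accumulated along the limit. The random walk $u$ is rough, but $u_l$ is independent of layer $l$. The remainder $b$ depends on all the neurons, but it will have total variation $\mathcal O(\varepsilon)$.

\paragraph{Stability.}
To estimate the inner products of such a path with the neurons, we may treat each increment as one vector tested against all $N$ neurons. One vector cannot be aligned with many of them. These inner products are therefore $\mathcal O(\varepsilon)$ in an $r$-th power mean with $r>2$. This exponent leaves room for H\"older's inequality to absorb the unbounded factor $Q_k$ of the backward pass. Gr\"onwall's inequality then bounds the variation of the next pass.

\paragraph{Linearisation.}
We linearise \eqref{eq:net} around the limit, using the mean Jacobian. The inverse of the linear system is deterministic and bounded, so it turns a fixed direction into other fixed directions, which we never need to identify. The fluctuation of the Jacobian is handled by independence when it acts on $u$, and by summation by parts when it acts on $b$.

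\paragraph{Proof Layout.}
Section~\ref{sec:response} contains the Taylor and growth estimates, and Section~\ref{sec:MC} one concentration lemma. Section~\ref{sec:proof} proves the theorems. The appendices contain the probabilistic tools and the estimates on the embeddings.

\section{How the Model Responds to its History}\label{sec:response}
Set $p:=\log(10/\delta)$, so that $2\le p\le C(D\wedge M^{1/3})$. For a random variable $X$ and a number $c$, we write
\[
X\lp c\qquad\text{if}\qquad \|X\|_{L^{np}}\le C_n\,c\quad\text{for every integer }n\ge1,
\]
where $C_n$ depends only on $n$ and on the same quantities as $C$. By the inequalities of Minkowski, H\"older and Jensen, such bounds can be added and multiplied, and pass to means $(\frac1L\sum_l|X_l|^\alpha)^{1/\alpha}$ with $1\le\alpha\le8$. By Markov's inequality, $X\lp c$ implies $|X|\le Cc$ outside an event of probability $\exp(-p)=\delta/10$.

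\subsection{The Embeddings}
Call a $C^1$ map from $\cZ$ to a Euclidean space \emph{regular} if, on each ball $\{|z|\le B\}$, the map and its derivative are bounded by $C$ and the derivative is $C$-Lipschitz. Derivatives in $z$ are denoted by a prime, and are measured in operator norm unless stated otherwise.

\begin{lemma}[Boundary maps]\label{lem:boundary}
There is an event of probability at least $1-\delta/10$, determined by the initial embeddings, on which $T$ and $o_k:=S\mathsf y_k$, $k\le K$, are regular and, for $|z|,|\tilde z|\le B$,
\[
\|o_k'(z)\|_F\le C,\qquad d_\ell\big(\mathsf y_k(z),\mathsf y_k(\tilde z)\big)\le C\,|o_k(z)-o_k(\tilde z)|.
\]
\end{lemma}

This is proved in Appendix~\ref{app:geometry}. Until the end of Section~\ref{sec:proof}, we condition on initial embeddings in this event. The limiting model is then deterministic, and the neurons keep their law.

\subsection{A Single Neuron}
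Given a neuron $\theta=(\psi_0,\phi_0)$ and a base history $Z$, define a number $R\ge1$ and a norm $\Delta$ on $\cZ$ by
\[
R:=1+\sum_j\big(|\psi_0\cdot Z^j|+|\phi_0\cdot Z^j|\big),\qquad
\Delta(e):=\sum_j\big(|\psi_0\cdot e^j|+|\phi_0\cdot e^j|+R\,|e^j|\big).
\]
Thus $\Delta(e)$ is the size of a perturbation $e$ as this neuron sees it. For $v\in\R^D$, $\Delta(v)$ is the same expression with one summand. We have $\Delta(e)\ge R|e|$. If $Z$ and $e$ are deterministic and $|Z|\le B$, Assumption~\ref{ass:init} gives
\begin{equation}\label{eq:subg}
\|R\|_{\psi_2}\le C,\qquad\|\Delta(e)\|_{\psi_2}\le C|e|.
\end{equation}

\begin{lemma}[Taylor estimates]\label{lem:taylor}
Let $|Z|,|e|\le B$, and write $F=F(\theta,\cdot)$. For every $\theta$, every $w\in\cZ$ and every unit vector $v\in\R^D$,
\begin{gather}
|w\cdot F(Z)|\le CR\,\Delta(w),\qquad |w\cdot F'(Z)e|\le CR\,\Delta(w)\Delta(e),\label{eq:first}\\
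\big|w\cdot\big(F(Z+e)-F(Z)-F'(Z)e\big)\big|\le CR\,\Delta(w)\Delta(e)^2,\label{eq:second}\\
|v\cdot\phi_k(Z+e)|+|v\cdot\psi_k(Z+e)|\le C\big(\Delta(v)+\Delta(e)\big),\label{eq:param}\\
\big|v\cdot\big(F^j(Z+e)-F^j(Z)\big)\big|\le C\big(\Delta(v)+\Delta(e)\big)\big(\Delta(e^j)+R\,\Delta(e^{<j})\big).\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
We train the neuron along $z(t):=Z+te$, $t\in[0,1]$, and put $d:=\Delta(e)$. Call a scalar or vector function $g$ of $t$ \emph{tame} if
\[
|g(0)|\le CR,\qquad|\dot g|\le Cd,\qquad|\ddot g|\le Cd^2 .
\]
The functions $\psi_0\cdot z^j$ and $\phi_0\cdot z^j$ are tame. Sums of tame functions are tame. By the chain rule, if $P$ and $Q$ are tame scalars, then so are $\rho(P)$, $\rho'(P)$ and $\rho'(P)\cl(Q)$. If $g$ is tame, then so is its product, or inner product, with $z^j$. Indeed, $|e|\le R|e|\le d$ and $|e|\le B$, so that
\[
|\dot gz^j+ge^j|\le Cd+C(R+d)|e|\le Cd,\qquad|\ddot gz^j+2\dot ge^j|\le Cd^2 .
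\]
Induction on $k$ in \eqref{eq:neuron} now shows that $\phi_k-\phi_0$, $\psi_k-\psi_0$, $P_k$ and $Q_k$ are tame. This gives \eqref{eq:param}, since $R\le\Delta(v)$. Moreover, $|\psi_k-\psi_0|\le C$, because $\rho'$ and $\cl$ are bounded.

Factorise $v\cdot F^j(z(t))=G_1(t)G_2(t)$, where
\[
(G_1,G_2):=\big(v\cdot\phi_k,\ \rho(P_k)\big)\qquad\text{or}\qquad\big((v\cdot\psi_k)\rho'(P_k),\ Q_k\big),
\]
according to whether $j$ is the forward or the backward pass of step $k$. In both cases $G_2$ is tame, and
\[
|G_1(0)|\le C\Delta(v),\qquad|\dot G_1|\le C\Delta(v)d,\qquad|\ddot G_1|\le C\Delta(v)d^2 .
\]
In the second case, this follows from the product rule, as $|v\cdot\psi_k|\le C\Delta(v)$ and $|\rho'(P_k)|\le C$ for all $t$. With $[G]:=G(1)-G(0)$, the Taylor remainder of $G_1G_2$ equals
\[
G_1(0)\big([G_2]-\dot G_2(0)\big)+G_2(0)\big([G_1]-\dot G_1(0)\big)+[G_1][G_2].
\]
So the value of $G_1G_2$ at $0$, its derivative at $0$ and its remainder are at most $CR\Delta(v)$ times $1$, $d$ and $d^2$, respectively. Scaling $v$ and summing over $j$ gives \eqref{eq:first} and \eqref{eq:second}.

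Finally, $[G_1G_2]=G_1(1)[G_2]+G_2(0)[G_1]$, and $G_1(1)$ is bounded by \eqref{eq:param}. Since $G_1$ depends only on the passes before $j$, we may replace $e$ by $e^{<j}$ to get $|[G_1]|\le C\Delta(v)\Delta(e^{<j})$. In the same way, $|[G_2]|\le C(\Delta(e^j)+\Delta(e^{<j}))$. This proves \eqref{eq:lip}.
\end{proof}

\subsection{Growth Estimates}
We use the discrete Gr\"onwall inequality in the following form. If one pass satisfies $v^j=c+(\cI s)^j$ and $|s^j_l|\le\mu_l|v^j_l|+\gamma_l$, with $\mu_l,\gamma_l\ge0$, then
\begin{equation}\label{eq:gronwall}
\max_l|v^j_l|\le|c|+\frac1L\sum_l|s^j_l|\le\Big(|c|+\frac1L\sum_l\gamma_l\Big)\exp\Big(\frac1L\sum_l\mu_l\Big).
\end{equation}
To see this, add the terms $|s^j_l|/L$ to $|c|$ in the order in which the pass visits the layers. The running total bounds the next $|v^j_l|$, so each step multiplies it by at most $1+\mu_l/L$ and adds $\gamma_l/L$.

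Let $R_{lm}$ and $\Delta_{lm}$ correspond to the neuron $\theta^{lm}$ and the base history $Z_l$. For a path $w$, let $\Delta(w)$ be the array $(\Delta_{lm}(w_l))_{l,m}$. For any array $X$, let
\[
\|X\|_{\bar\alpha,l}:=\Big(\frac1M\sum_m|X_{lm}|^\alpha\Big)^{1/\alpha},\qquad
\|X\|_{\bar\alpha}:=\Big(\frac1N\sum_{l,m}|X_{lm}|^\alpha\Big)^{1/\alpha}
\]
be its power means over one layer and over the network. Finally, let
\[
\varpi_l:=\sup_{v\in\cZ,\,|v|\le1}\|\Delta(v)\|_{\bar2,l}\ge1 .
\]

\begin{lemma}[A priori bounds]\label{lem:apriori}
Equation \eqref{eq:ode} has a unique solution. It is bounded by $C$, and satisfies
\begin{equation}\label{eq:sampled}
Z=T(Z_\partial)+\cI\big(\bar f(Z)+\chi\big)
\end{equation}
for a path $\chi$ with $|\chi_l|\le C/L$. Moreover, if $\frac1L\sum_l\varpi_l^2\le C$, then $\max_l|z_l|\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:subg}--\eqref{eq:second}, $\bar f$ is bounded by $C$ and $C$-Lipschitz on each ball. Let $\Delta^0$ be the norm with base history $0$, and let $\nu$ be a law on neurons with $\|\Delta^0(v)\|_{L^2(\nu)}\le\varpi|v|$ for all $v$. Suppose that $j$ is a pass of step $k$, and that the earlier passes are bounded by $C$. These passes determine $\phi_k$ and $\psi_k$. Hence \eqref{eq:param}, with base history $0$, gives
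\[
\|v\cdot\phi_k\|_{L^2(\nu)}+\|v\cdot\psi_k\|_{L^2(\nu)}\le C\varpi|v|,\qquad v\in\R^D .
\]
By Cauchy--Schwarz, $z^j\mapsto\int F^j(\theta,z)\,\nu(d\theta)$ is then globally $C\varpi^2$-Lipschitz, and has norm at most $C\varpi$ at $z^j=0$. The starting value $T^j$ of the pass is determined by the earlier passes, and is bounded by Lemma~\ref{lem:boundary}.

For the limit, take $\nu$ to be the law of $\theta$, so that $\varpi=C$. The Picard--Lindel\"of theorem and Gr\"onwall's inequality construct and bound the passes one after another. It follows that $t\mapsto Z(t)$ is $C$-Lipschitz, and \eqref{eq:sampled} holds with
\[
\chi_l:=L\int_{(l-1)/L}^{l/L}\big(\bar f(Z(t))-\bar f(Z_l)\big)\,dt .
\]
For the network, take $\nu$ to be the empirical law of layer $l$. Since $\Delta^0\le\Delta_{lm}$ for the neuron $\theta^{lm}$, we may take $\varpi=\varpi_l$. Then $|f^j_l(z_l)|\le C\varpi_l^2(1+|z^j_l|)$, and \eqref{eq:gronwall} bounds each pass in turn.
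\end{proof}

\subsection{Averages over the Neurons}
\begin{lemma}\label{lem:avg}
There are exponents $q\in[6,8]$ and $r\in[\frac83,3]$, with $\frac1q+\frac1r=\frac12$, such that
\[
\varpi_l\lp1,\qquad\Omega:=\sup_{v\in\cZ,\,|v|\le1}\|\Delta(v)\|_{\bar r}\lp1,
\]
and, for every deterministic path $w$ with $\max_l|w_l|\le1$,
\[
\|R\|_{\bar6,l}+\|\Delta(w)\|_{\bar6,l}+\|R\|_{\bar q}+\|\Delta(w)\|_{\bar q}\lp1 .
\]
\end{lemma}

\begin{proof}
If $L\ge M^{1/3}$, take $q=8$, so that $N^{2/q}\ge M^{1/3}$ and $N^{2/r}\ge M$. Otherwise, take $q=6\log N/\log M$, so that $N^{2/q}=M^{1/3}$ and $N^{2/r}=LM^{2/3}$. In both cases, \eqref{eq:shape} gives
\[
D+p\le CM,\qquad D+p\le CN^{2/r},\qquad p\le CM^{2/6},\qquad p\le CN^{2/q}.
\]
By \eqref{eq:subg}, Lemma~\ref{lem:seminorms} applies. We use it with $d=\dim\cZ$ for the two suprema, and with $d=1$ for the other terms.
\end{proof}

The supremum in $\Omega$ is only over constant paths. The key observation is that it also controls every path of bounded variation, however that path depends on the neurons. Let $\|b\|_\TV:=|b_1|+\sum_{i<L}|b_{i+1}-b_i|$.

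\begin{lemma}[Paths of bounded variation]\label{lem:bv}
For all paths $b$ and $\zeta$,
\[
\|\Delta(b)\|_{\bar r}\le\Omega\,\|b\|_\TV,\qquad
\Big|\sum_{l=1}^L\zeta_l\cdot b_l\Big|\le2\,\|b\|_\TV\max_{l\le L}\Big|\sum_{i\le l}\zeta_i\Big| .
\]
\end{lemma}

\begin{proof}
Write $b_l=b_1+\sum_{i<l}(b_{i+1}-b_i)$. Then $\Delta_{lm}(b_l)\le\Delta_{lm}(b_1)+\sum_{i<L}\Delta_{lm}(b_{i+1}-b_i)$. No argument on the right depends on $l$, so Minkowski's inequality gives the first bound. The second follows from
\[
\sum_l\zeta_l\cdot b_l=b_1\cdot\sum_l\zeta_l+\sum_{i<L}(b_{i+1}-b_i)\cdot\sum_{l>i}\zeta_l .\qedhere
\]
\end{proof}

\section{Monte Carlo Error}\label{sec:MC}
We shall apply the next lemma twice, to the residuals and to their derivatives.

\begin{lemma}\label{lem:MC}
Let each $X_{lm}\in\cZ$ be a function of $\theta^{lm}$ alone. Suppose that $|X_{lm}\cdot v|\le V_{lm}\Delta_{lm}(v)$ for all $v\in\cZ$, where $\|V\|_{\bar3,l}\lp1$. Put $\bar X_l:=\frac1M\sum_m(X_{lm}-\E X_{lm})$. Then, for every deterministic path $w$ with $\max_l|w_l|\le1$,
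\begin{equation}\label{eq:MC}
\bar X_l\cdot w_l\lp\sqrt{\frac pM},\qquad
\frac1L\sum_l\bar X_l\cdot w_l\lp\sqrt{\frac pN},\qquad
\max_{l\le L}\Big|\frac1L\sum_{i\le l}\bar X_i\Big|\lp\frac1{\sqrt L}.
\end{equation}
If $V=CR$, the last bound improves to $\sqrt{D/N}$.
\end{lemma}

\begin{proof}
H\"older's inequality and Lemma~\ref{lem:avg} give
\begin{equation}\label{eq:var}
\|X\cdot w\|_{\bar2,l}\le\|V\|_{\bar3,l}\,\|\Delta(w)\|_{\bar6,l}\lp1 .
\end{equation}
The first two bounds follow from Lemma~\ref{lem:sums}, applied to the scalars $X_{lm}\cdot w_l$ of one layer and of all layers.

For the third, sum the square of \eqref{eq:var} over an orthonormal basis of $\cZ$ and average over $l$. This gives $\|X\|_{\bar2}\lp\sqrt D$. Also, $\max_mV_{lm}\le M^{1/3}\|V\|_{\bar3,l}$, so that
\[
\Sigma:=\sup_{|v|\le1}\|X\cdot v\|_{\bar2}\le M^{1/3}\Big(\frac1L\sum_l\|V\|_{\bar3,l}^2\,\varpi_l^2\Big)^{1/2}\lp M^{1/3}.
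\]
By Doob's inequality and Lemma~\ref{lem:sums}, the $L^{np}$-norm of the maximum in \eqref{eq:MC} is at most $CN^{-1/2}$ times that of $\|X\|_{\bar2}+\sqrt{np}\,\Sigma$. The claim follows from $\sqrt D+\sqrt p\,M^{1/3}\le C\sqrt M$. If $V=CR$, then $\Sigma\le C\|R\|_{\bar q}\,\Omega\lp1$, and we use $\sqrt D+\sqrt p\le C\sqrt D$ instead.
\end{proof}

\section{Proof of the Main Theorems}\label{sec:proof}
\subsection{Error Decomposition}
Let $e:=z-Z$, and define the sampling and propagation errors of layer $l$ by
\[
\xi_l:=f_l(Z_l)-\bar f(Z_l),\qquad\pi_l:=f_l(z_l)-f_l(Z_l).
\]
Subtracting \eqref{eq:sampled} from \eqref{eq:net} gives
\begin{equation}\label{eq:split}
e=u+b,\qquad u:=\cI\xi,\qquad b:=T(z_\partial)-T(Z_\partial)+\cI(\pi-\chi).
\end{equation}
By \eqref{eq:first}, Lemma~\ref{lem:MC} applies to $X_{lm}=F(\theta^{lm},Z_l)$, with $V=CR$ and $\bar X=\xi$. Hence
\begin{equation}\label{eq:u}
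\max_l|u_l|\lp\sqrt{D/N}.
\end{equation}
Since $u_l$ is independent of layer $l$, we may condition on it in Lemma~\ref{lem:avg}. This gives $\|\Delta(u)\|_{\bar6,l}\lp\sqrt{D/N}$, and so $\|\Delta(u)\|_{\bar r}\lp\sqrt{D/N}$. By Markov's inequality, there is an event $\mathcal G$ of probability at least $1-\delta/10$ on which
\begin{equation}\label{eq:good}
\frac1L\sum_l\varpi_l^2+\|R\|_{\bar q}+\Omega+\frac1\varepsilon\Big(\max_l|u_l|+\|\Delta(u)\|_{\bar r}\Big)\le C .
\end{equation}
On $\mathcal G$, Lemma~\ref{lem:apriori} bounds $z$ and $Z$, so that Lemmas~\ref{lem:boundary} and~\ref{lem:taylor} apply with $B=C$.

\subsection{Proof of Theorem~\ref{thm:hidden}}
\begin{proposition}[Stability]\label{prop:stab}
On $\mathcal G$, we have $\max_l|e_l|+\|b\|_\TV+\|\Delta(e)\|_{\bar r}\le C\varepsilon$.
\end{proposition}

\begin{proof}
For each pass, let
\[
\beta_j:=|T^j(z_\partial)-T^j(Z_\partial)|+\frac1L\sum_l|\pi^j_l-\chi^j_l| .
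\]
Then $\max_l|b^j_l|\le\beta_j$ and $\|b^j\|_\TV\le2\beta_j$. By Lemma~\ref{lem:bv} and \eqref{eq:good}, for $1\le j\le2K+3$,
\begin{equation}\label{eq:past}
\max_l|e^{<j}_l|+\|b^{<j}\|_\TV+\|\Delta(e^{<j})\|_{\bar r}\le C\Big(\varepsilon+\sum_{i<j}\beta_i\Big).
\end{equation}
It therefore suffices to prove $\beta_j\le C\varepsilon$, which we do by induction on $j$. Assume this for the earlier passes, so that \eqref{eq:past} is at most $C\varepsilon$. As $T^j$ is Lipschitz and only depends on those passes, $|T^j(z_\partial)-T^j(Z_\partial)|\le C\varepsilon$. Averaging \eqref{eq:lip} over layer $l$ and applying Cauchy--Schwarz, we find
\[
|\pi^j_l|\le C\varpi_l^2\,|e^j_l|+C\varpi_l\,\|R\,\Delta(e^{<j})\|_{\bar2,l}.
\]
Thus $|\pi^j_l-\chi^j_l|\le C\varpi_l^2|b^j_l|+\gamma_l$, where
\[
\gamma_l:=|\chi_l|+C\varpi_l^2|u_l|+C\varpi_l\|R\,\Delta(e^{<j})\|_{\bar2,l}.
\]
By \eqref{eq:good}, Cauchy--Schwarz over the layers and H\"older's inequality,
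\[
\frac1L\sum_l\gamma_l\le C\varepsilon+C\|R\,\Delta(e^{<j})\|_{\bar2}\le C\varepsilon+C\|R\|_{\bar q}\,\|\Delta(e^{<j})\|_{\bar r}\le C\varepsilon .
\]
Now \eqref{eq:gronwall}, applied to $b^j$ with $\mu_l=C\varpi_l^2$, gives $\beta_j\le C\varepsilon$.
\end{proof}

Every hidden-state and adjoint error is a component of some $e_l$ or of $e_\partial$. The event $\mathcal G$ and the event of Lemma~\ref{lem:boundary} each cost at most $\delta/10$, so Theorem~\ref{thm:hidden} follows.

\subsection{Proof of Theorem~\ref{thm:main}}
We use throughout that $\varepsilon\le C/\sqrt L$, which holds because $D\le c_0M$.

\subsubsection*{Step 1: The linearised system}
Let $J_l:=\E F'(\theta,Z_l)$. By \eqref{eq:subg} and \eqref{eq:first}, $\|J_l\|_\op\le C$. Given $c\in\cZ$ and a path $s$, consider the linear system
\begin{equation}\label{eq:linear}
v=c+T'(Z_\partial)v_\partial+\cI(Jv+s),\qquad(Jv)_l:=J_lv_l .
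\end{equation}
It is triangular in the same way as \eqref{eq:net}. It therefore has a unique solution, computed pass by pass and layer by layer. Applying \eqref{eq:gronwall} to each pass in turn gives $\max_l|v_l|\le C(|c|+\frac1L\sum_l|s_l|)$. Since the solution is linear in $(c,s)$, there are deterministic matrices $U_0,\dots,U_L$ with
\[
v_\partial=U_0c+\frac1L\sum_{l=1}^LU_ls_l,\qquad\|U_l\|_\op\le C .
\]
By \eqref{eq:split}, the error $e$ solves \eqref{eq:linear} with
\[
c:=T(z_\partial)-T(Z_\partial)-T'(Z_\partial)e_\partial,\qquad
s_l:=\xi_l+\big(f_l'(Z_l)-J_l\big)e_l+\varrho_l-\chi_l,
\]
where $\varrho_l:=\pi_l-f_l'(Z_l)e_l$. Fix a deterministic unit vector $\omega\in\cZ$, and set
\[
w_l:=U_l^\top\omega,\qquad\zeta_l:=\big(f_l'(Z_l)-J_l\big)^\top w_l .
\]
The directions $w_l$ are deterministic and bounded by $C$, and
\begin{equation}\label{eq:expansion}
\omega\cdot e_\partial=w_0\cdot c+\frac1L\sum_{l=1}^L\big(w_l\cdot\xi_l+\zeta_l\cdot u_l+\zeta_l\cdot b_l+w_l\cdot\varrho_l-w_l\cdot\chi_l\big).
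\end{equation}

\subsubsection*{Step 2: The error in one direction}
\emph{The remainders.} We have $|\chi_l|\le C/L$. On $\mathcal G$, the regularity of $T$ and Proposition~\ref{prop:stab} give $|c|\le C\varepsilon^2\le C/L$. On the same event, \eqref{eq:second} and H\"older's inequality with $\frac2q+\frac2r=1$ give
\[
\frac1L\sum_l|w_l\cdot\varrho_l|\le C\,\|R\|_{\bar q}\,\|\Delta(w)\|_{\bar q}\,\|\Delta(e)\|_{\bar r}^2\le\frac CL\,\|\Delta(w)\|_{\bar q}.
\]
By Lemma~\ref{lem:avg}, $\|\Delta(w)\|_{\bar q}\lp1$.

\medskip\noindent
\emph{The sampling error.} The second bound of \eqref{eq:MC} gives $\frac1L\sum_lw_l\cdot\xi_l\lp\sqrt{p/N}$.

\medskip\noindent
\emph{The fluctuation of the Jacobian.} By \eqref{eq:first}, Lemma~\ref{lem:MC} applies to $X_{lm}=F'(\theta^{lm},Z_l)^\top w_l$, with $\bar X=\zeta$ and $V=CR\,\Delta(w)$. Indeed, $\|V\|_{\bar3,l}\le C\|R\|_{\bar6,l}\|\Delta(w)\|_{\bar6,l}\lp1$. The vectors $\zeta_l$ and $u_l$ are independent. Conditioning on $u_l$ in the first bound of \eqref{eq:MC}, and then using \eqref{eq:u}, we obtain
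\[
\zeta_l\cdot u_l\lp\sqrt{\frac pM}\,\sqrt{\frac DN}\le C\sqrt{\frac pN},
\]
and the same holds for the average over $l$. By Lemma~\ref{lem:bv}, Proposition~\ref{prop:stab} and the third bound of \eqref{eq:MC},
\[
\mathbf 1_{\mathcal G}\,\Big|\frac1L\sum_l\zeta_l\cdot b_l\Big|\le C\varepsilon\max_{l\le L}\Big|\frac1L\sum_{i\le l}\zeta_i\Big|\lp\frac\varepsilon{\sqrt L}\le\frac CL .
\]

We have bounded every term of \eqref{eq:expansion}. By homogeneity, for every deterministic $\omega\in\cZ$,
\begin{equation}\label{eq:direction}
\|\mathbf 1_{\mathcal G}\;\omega\cdot e_\partial\|_{L^p}\le C\,|\omega|\,\Big(\frac1L+\sqrt{\frac pN}\Big).
\end{equation}

\subsubsection*{Step 3: The outputs}
On $\mathcal G$, Lemma~\ref{lem:boundary} and Proposition~\ref{prop:stab} give
\[
d_\ell(y_k,Y_k)\le C\,|o_k(z_\partial)-o_k(Z_\partial)|\le C\,|o_k'(Z_\partial)e_\partial|+\frac CL .
\]
Let $\omega_1,\dots,\omega_{d_\out}$ be the rows of the deterministic matrix $o_k'(Z_\partial)$, so that $\sum_i|\omega_i|^2\le C$. The triangle inequality in $L^{p/2}$ and \eqref{eq:direction} yield
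\[
\big\|\mathbf 1_{\mathcal G}\,|o_k'(Z_\partial)e_\partial|\big\|_{L^p}^2\le\sum_i\|\mathbf 1_{\mathcal G}\;\omega_i\cdot e_\partial\|_{L^p}^2\le C\Big(\frac1L+\sqrt{\frac pN}\Big)^2 .
\]
We sum over $k\le K$ and apply Markov's inequality, which excludes one more event of probability at most $\delta/10$. The total failure probability is at most $3\delta/10$. Since $p\le3\log(\mathrm e/\delta)$, Theorem~\ref{thm:main} is proved.\qed

\section{Conclusion \& Future Research}
The output rate of \cite{GR} follows from one linearisation, once the sampling noise has been separated from a remainder of small variation. The law of the initialisation enters only through its tails, because we need the norm of the mean Jacobian and not its form. Like \cite{GR}, we assume $D\lesssim M$, which keeps each $\varpi_l$ of order one. Our proof does not cover the regime $M\ll D\ll LM$ of \cite{CCM2}, in which $D/(LM)$ exceeds $1/L$. It would be interesting to know whether the grouping of layers used there can be combined with Lemma~\ref{lem:bv}.

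\section*{AI Usage Disclosure}
This paper, including its proofs, was produced by Claude, an AI model.

\appendix
\section{Probabilistic Tools}\label{app:prob}
The constants in this appendix are absolute. We quote Talagrand's comparison inequality in the following form. If a random vector $X\in\R^n$ satisfies $\|X\cdot v\|_{\psi_2}\le|v|$ for all $v$, then, for every seminorm $\|\cdot\|$ and every $t\ge1$,
\begin{equation}\label{eq:talagrand}
\big(\E\|X\|^t\big)^{1/t}\le C\Big(\E\|\mathsf g\|+\sqrt t\,\sup_{|v|\le1}\|v\|\Big).
\end{equation}
This is \cite[Theorem~3.2]{Dirksen} for the process $v\mapsto X\cdot v$ on the dual unit ball, combined with the majorising measure theorem \cite[Theorem~2.4.1]{Talagrand}.

We also use a standard net argument. The unit sphere of $\R^d$ has a $\frac12$-net of at most $5^d$ points, and the supremum of a seminorm over the sphere is at most twice its maximum over the net. Bounding the $(t+d)$-th power of this maximum by a sum gives, for any random seminorm $G$ on $\R^d$,
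\begin{equation}\label{eq:netbound}
\Big\|\sup_{|v|\le1}G(v)\Big\|_{L^t}\le10\sup_{|v|=1}\|G(v)\|_{L^{t+d}} .
\end{equation}

\begin{lemma}\label{lem:seminorms}
Let $G_1,\dots,G_n$ be independent random seminorms on $\R^d$, with $\|G_i(v)\|_{\psi_2}\le|v|$ for all $v$. For $2\le\alpha\le8$ and $t\ge1$,
\[
\Big\|\sup_{|v|\le1}\Big(\frac1n\sum_iG_i(v)^\alpha\Big)^{1/\alpha}\Big\|_{L^t}\le C\Big(1+\frac{\sqrt{d+t}}{n^{1/\alpha}}\Big).
\]
The case $d=1$ bounds the power mean of independent sub-Gaussian variables.
\end{lemma}

\begin{proof}
For a unit vector $v$, each $G_i(v)$ is stochastically dominated by $C(1+|\mathsf g_i|)$. By independence, their power mean is dominated by $C(1+\|\mathsf g\|)$, where $\|y\|:=(\frac1n\sum_i|y_i|^\alpha)^{1/\alpha}$. We have $\E\|\mathsf g\|\le C$ and $\|y\|\le n^{-1/\alpha}|y|$. Apply \eqref{eq:talagrand} to $\mathsf g$ with exponent $t+d$, and then \eqref{eq:netbound}.
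\end{proof}

\begin{lemma}\label{lem:sums}
Let $t\ge1$, and let $X_1,\dots,X_n\in L^t$ be independent random vectors in a Euclidean space. Then
\[
\Big\|\sum_i(X_i-\E X_i)\Big\|_{L^t}\le C\,\Big\|\Big(\sum_i|X_i|^2\Big)^{1/2}+\sqrt t\,\sup_{|v|\le1}\Big(\sum_i(X_i\cdot v)^2\Big)^{1/2}\Big\|_{L^t}.
\]
\end{lemma}

\begin{proof}
By symmetrisation, the left-hand side is at most $2\|\sum_i\epsilon_iX_i\|_{L^t}$, where the $\epsilon_i$ are independent random signs. Condition on the $X_i$, and apply \eqref{eq:talagrand} to the vector of signs and the seminorm $y\mapsto|\sum_iy_iX_i|$.
\end{proof}

\section{Proofs for the Output Geometry}\label{app:geometry}
\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
\emph{Step 1: The event.} We claim that
\begin{equation}\label{eq:embed}
|W_{\inn,0}x|+|W\nabla\ell(0)|+\|WS\|_F+\sup_{|h|\le1}\|W^\top h\|_\ell\lp1 .
\end{equation}
Each row $W_i$ of $\sqrt D\,W$ satisfies $\|W_i\cdot v\|_{\psi_2}\le C\sigma_\out|v|$. Taking for $v$ the columns of $S$, and adding the squares in the sub-exponential norm, gives $\||SW_i|\|_{\psi_2}\le C\sigma_\out\|S\|_F$. Each of the first three terms of \eqref{eq:embed} is thus the root mean square of $D$ independent variables of $\psi_2$-norm at most $C$. Since $p\le CD$, Lemma~\ref{lem:seminorms} bounds them. For the last term, apply \eqref{eq:talagrand} to $\sqrt D\,W^\top h$ for a fixed unit vector $h$, and then \eqref{eq:netbound}. Its $L^{np}$-norm is at most
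\[
\frac{C\sigma_\out}{\sqrt D}\Big(\E\|\mathsf g\|_\ell+\Lambda_\ell\sqrt{np+D}\Big)\le C_n\mathfrak s .
\]
This proves \eqref{eq:embed}. We work on the event, of probability at least $1-\delta/10$, on which its left-hand side is at most $C$.

\medskip\noindent
\emph{Step 2: The gradient is Lipschitz for $\|\cdot\|_\ell$.} We show that
\begin{equation}\label{eq:gradlip}
\|\nabla\ell(\tilde y)-\nabla\ell(y)\|_\ell\le2\varkappa_\ell\,\|\tilde y-y\|_\ell .
\end{equation}
Let $v$ satisfy $|v\cdot y|\le\|y\|_\ell$ for all $y$, and put $\lambda:=\sup_yv\cdot\nabla\ell(y)$. By convexity, $v\cdot\nabla\ell(y+tv)$ increases with $t$ to $\lim_{t\to\infty}\ell(y+tv)/t$. This limit is at least $v\cdot\nabla\ell(\tilde y)$ for every $\tilde y$, because $\ell$ lies above its tangent plane at $\tilde y$. It therefore equals $\lambda$, and
\[
I(y):=\int_0^\infty v^\top\mathscr H(y+tv)\,v\,dt=\lambda-v\cdot\nabla\ell(y)\in[0,2\varkappa_\ell].
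\]
Assumption~\ref{ass:loss} gives $I(\tilde y)\ge\exp(-\|\tilde y-y\|_\ell)I(y)$. Hence
\[
v\cdot\big(\nabla\ell(\tilde y)-\nabla\ell(y)\big)=I(y)-I(\tilde y)\le2\varkappa_\ell\|\tilde y-y\|_\ell .
\]
A seminorm is the supremum of the linear forms that it dominates, so \eqref{eq:gradlip} follows.

Now consider the recursion
\begin{equation}\label{eq:yrec}
\mathsf y_k=W^\top h_k-\sum_{i<k}(h_i\cdot h_k)\,\eta_\out\nabla\ell(\mathsf y_i).
\end{equation}
For $\|\cdot\|_\ell$, the map $\eta_\out\nabla\ell$ is bounded by $\varsigma$ and is $2\varsigma$-Lipschitz. By Step~1 and induction on $k$, for $|z|,|\tilde z|\le B$,
\begin{equation}\label{eq:ylip}
\|\mathsf y_k(z)\|_\ell\le C,\qquad\|\mathsf y_k(z)-\mathsf y_k(\tilde z)\|_\ell\le C|z-\tilde z| .
\end{equation}
In particular, $\mathscr H\preceq CS^2$ on the segment from $\mathsf y_k(z)$ to $\mathsf y_k(\tilde z)$. Using this segment in the definition of $d_\ell$ proves the last claim of the lemma.

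\medskip\noindent
\emph{Step 3: Regularity.} By Assumption~\ref{ass:loss}, every Hessian has the same kernel as $S$. With $S^\dagger$ the pseudoinverse and $\mathsf M(y):=S^\dagger\mathscr H(y)S^\dagger$, we therefore have $\mathscr H(y)=S\,\mathsf M(y)S$. The same assumption gives
\[
\|\mathsf M(y)\|_\op\le\exp\|y\|_\ell,\qquad
\|\mathsf M(\tilde y)-\mathsf M(y)\|_\op\le\big(\exp\|\tilde y-y\|_\ell-1\big)\,\|\mathsf M(y)\|_\op .
\]
By \eqref{eq:ylip}, $z\mapsto\mathsf M(\mathsf y_k(z))$ is bounded by $C$ and $C$-Lipschitz on each ball. Define the $C^1$ maps
\[
\Gamma_k:=S^\dagger\big(\nabla\ell(\mathsf y_k)-\nabla\ell(0)\big)=\int_0^1\mathsf M(t\mathsf y_k)\,o_k\,dt,\qquad
g_k:=\sqrt{\eta_\out}\,\nabla\ell(\mathsf y_k),
\]
and the matrix $\hat S:=\sqrt{\eta_\out}\,S$. Both $\|\hat S\|_\op$ and $\sqrt{\eta_\out}\,|\nabla\ell(0)|$ are at most $\sqrt\varsigma$. From \eqref{eq:yrec} and the chain rule,
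\[
o_k=(WS)^\top h_k-\sum_{i<k}(h_i\cdot h_k)\,\hat Sg_i,\qquad
\Gamma_k'=\mathsf M(\mathsf y_k)\,o_k',\qquad
g_k=\sqrt{\eta_\out}\,\nabla\ell(0)+\hat S\,\Gamma_k .
\]
Regularity is preserved by sums, bounded linear maps, scalar multiplication and inner products. By induction on $k$, these three identities show in turn that $o_k$, $\Gamma_k$ and $g_k$ are regular. So is
\[
\mathsf W_k\nabla\ell(\mathsf y_k)=W\nabla\ell(0)+WS\,\Gamma_k-\sum_{i<k}(g_i\cdot g_k)\,h_i .
\]
The remaining components of $T$ are affine with bounded coefficients, so $T$ is regular.

Finally, differentiate the identity for $o_k$. The first term contributes a matrix of Frobenius norm $\|WS\|_F\le C$. Each summand contributes a bounded matrix of rank at most one, together with $(h_i\cdot h_k)\,\hat S^2\,\mathsf M(\mathsf y_i)\,o_i'$. Hence $\|o_k'\|_F\le C+C\sum_{i<k}\|o_i'\|_F$, and so $\|o_k'\|_F\le C$.
\end{proof}

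\end{document}
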